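# A short proof of the mean square error expansion for kernel distribution estimators under association

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the mean square error (MSE) expansion of Azevedo and Oliveira for the kernel estimator of the $p$-dimensional marginal distribution function of a stationary associated sequence. It uses Taylor's formula, the definition of association and dominated convergence. As in the original proof, the second derivatives of the joint distribution functions are bounded uniformly in the lag. If the fourth roots of the covariances are summable, the expansion holds at every point satisfying a local form of the original smoothness condition on overlapping blocks. This covers the first covariance assumption of those authors, and the second when its parameter $\tau$ is at least $1/4$. For $0<\tau<1/4$ we prove the expansion almost everywhere and show that it can fail at a point. We also show that uniformity in the lag cannot be dropped.

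**Keywords:** Association, Covariance inequality, Kernel estimator, Mean square error, Optimal bandwidth.

## 1 Introduction and assumptions

Smoothing an empirical distribution function lowers its variance at the price of a bias. For independent data the two effects balance at bandwidths of order $n^{-1/3}$; see [Azzalini, 1981] and, in several dimensions, [Jin and Shao, 1999]. Under positive dependence, dimension one was treated in [Cai and Roussas, 1998] and dimension two in [Azevedo and Oliveira, 2000]. Arbitrary dimension is the subject of the note [AO] by Azevedo and Oliveira, whose main results we reprove; see also [Azevedo and Oliveira, 2011]. The notion of dependence comes from [Esary et al., 1967].

**Definition 1.1** A sequence $\{X_n\}$ is *associated* if any two square integrable, coordinatewise nondecreasing functions of finitely many of its terms have nonnegative covariance.

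**Definition 1.2** Let $\mathbf X_i=(X_{i+1},\dots,X_{i+p})$ have distribution function (d.f.) $F_p$. Given a d.f. $U$ on $\mathbb R^p$ and positive bandwidths $h=h_n\to0$, put $N=n-p$ and
$$\hat F_{n,p}(x)=\frac1N\sum_{i=1}^N U\Big(\frac{x-\mathbf X_i}{h}\Big).$$

Write $r_j=\operatorname{Cov}(X_1,X_{j+1})$, and let $F_{p,j}$ be the d.f. of $(\mathbf X_0,\mathbf X_j)$. We keep the labels of [AO] for the conditions we need.

**Assumptions**

- (A1) $\{X_n\}$ is strictly stationary, associated and square integrable, and $X_1$ has a bounded density.
- (A3) The first and second order partial derivatives of $F_p$ are continuous and bounded.
- (A4) For $j\ge p$, $F_{p,j}$ is of class $C^2$, and its second derivatives are bounded by a constant independent of $j$.
- (A5) $U$ has mean zero and finite second moments.
- (A7) $\sum_{j\ge1} j\,r_j^{1/3}<\infty$.
- (A7\*) $\sum_{j\ge1} r_j^{(1-\tau)/3}<\infty$, where $0<\tau<1$.

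For the lags at which the two blocks overlap, a local condition suffices. Call $x$ *regular* if, for $1\le j<p$, the function $F_{p,j}$ has a first order Taylor expansion at $z=(x,x)$ with remainder $O(|z'-z|^2)$. In [AO] every $F_{p,j}$ is assumed to be $C^2$, so all points are regular under their hypotheses. Uniformity in $j$ is not spelled out in their (A4), but their proofs use it when the remainders are summed over $j$.

**Remark 1.3** For $1\le j<p$,
$$F_{p,j}(s,t)=F_{p+j}(s_1,\dots,s_j,\ s_{j+1}\wedge t_1,\dots,s_p\wedge t_{p-j},\ t_{p-j+1},\dots,t_p).$$
The minima prevent this function from being differentiable everywhere, which is why we localize. Under (A4), every $x$ with distinct coordinates is regular. Indeed, the minima are then linear near $(x,x)$. Moreover $F_{p+j}=\lim_{R\to\infty}F_{p,p}(\cdot,R,\dots,R)$ has a Lipschitz gradient, by the Arzelà–Ascoli theorem. For $p=1$ every point is regular.

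Let $A,B$ be independent vectors with d.f. $U$. Their coordinatewise maximum $A\vee B$ has d.f. $U^2$. The two auxiliary functions of [AO] that we need are therefore
$$V_1(x)=E\big[A^{T}\nabla^2F_p(x)A\big],\qquad V_2(x)=\nabla F_p(x)\cdot E(A\vee B).$$

Theorem 35 of [AO] asserts that, under (A7\*) and $nh^4\to0$,
$$N\operatorname{MSE}\big(\hat F_{n,p}(x)\big)=\sigma^2(x)-c_n(x)-hV_2(x)+O(nh^4)+o(h+nh^4),\tag{1}$$
where $\sigma^2$ and $c_n$, defined in Section 3, do not depend on $h$. Their Theorem 34 is the same statement under (A7), with $nh^2$ replacing $nh^4$ throughout.

Theorem 3.2 below gives, by one argument, their Theorem 34 and their Theorem 35 for $\tau\ge1/4$. For $\tau<1/4$ the assertion at every point is false (Proposition 4.1), and we prove it at almost every point (Theorem 3.3).

The proof in [AO] combines inequalities of [Lebowitz, 1972] and [Sadikova, 1966] with monotonicity of $r_j$. It leaves a remainder $O(h^{2\tau})$, which gives $o(h)$ only when $\tau>1/2$. Here one Taylor estimate controls the effect of smoothing and also produces the covariance inequality, so neither cited inequality nor monotonicity is needed. Two ingredients are borrowed. Playing a Taylor bound against a covariance bound is the idea of [AO], who follow Cai and Roussas. The two-line argument in (5) is Newman's [Newman, 1980, 1984]. Our comparison is with the proof printed in [AO]; we did not have the full texts of [Cai and Roussas, 1998] or [Azevedo and Oliveira, 2000, 2011].

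## 2 Bias, covariances and consistency

**Theorem 2.1** Under (A1), (A3) and (A5), $E\hat F_{n,p}(x)=F_p(x)+\frac12h^2V_1(x)+o(h^2)$ for every $x$.

**Proof:** Since $U((x-y)/h)=P(y\le x-hA)$, Fubini's theorem gives $E\hat F_{n,p}(x)=EF_p(x-hA)$. Expand to second order, then use $EA=0$ and dominated convergence. ∎

For $j\ge0$ put
$$H_j(s,t)=\operatorname{Cov}\big(1_{\{\mathbf X_0\le s\}},1_{\{\mathbf X_j\le t\}}\big)=F_{p,j}(s,t)-F_p(s)F_p(t).$$
The same use of Fubini's theorem gives
$$\operatorname{Cov}\Big(U\Big(\frac{s-\mathbf X_0}h\Big),U\Big(\frac{t-\mathbf X_j}h\Big)\Big)=EH_j(s-hA,t-hB).\tag{2}$$
Under (A3)–(A5) the linear term in the Taylor expansion of $H_j$ has mean zero, so for all $h>0$,
$$\big|EH_j(s-hA,t-hB)-H_j(s,t)\big|\le Ch^2.\tag{3}$$
This holds with a single constant for all $j\ge p$ and all $s,t$. As $H_j$ is bounded, it also holds for $1\le j<p$ when $s=t=x$ is regular, with a constant depending on $x$. Throughout, constants may change from line to line but never depend on $j$, $n$ or the bandwidth.

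Let $S_i=X_{i+1}+\dots+X_{i+p}$ and, for $j\ge p$, let $\rho_j=\operatorname{Cov}(S_0,S_j)=\sum_{k,l=1}^p r_{j+l-k}$. For $0<\theta\le1$, subadditivity gives
$$\sum_{j\ge p}\rho_j^\theta\le p^2\sum_{j\ge1}r_j^\theta.\tag{4}$$

**Lemma 2.2** Assume (A1). For all $j\ge p$ and $s,t\in\mathbb R^p$:

(i) $0\le H_j(s,t)\le C\rho_j^{1/3}$;

(ii) if (A3) and (A4) also hold, $H_j(s,t)\le C\rho_j^{1/2}$.

**Proof:** Association gives $H_j\ge0$. Let $U_0$ be the uniform d.f. on $[-1,1]^p$, take $b>0$, and set
$$Y=U_0\big((s-\mathbf X_0)/b\big),\qquad Z=U_0\big((t-\mathbf X_j)/b\big).$$
The variables $Y+S_0/b$, $-Z$, $S_0$ and $Z+S_j/b$ are nondecreasing functions of the $X_i$. Association, applied to the first two and then to the last two, gives
$$\operatorname{Cov}(Y,Z)\le-\frac1b\operatorname{Cov}(S_0,Z)\le\frac1{b^2}\operatorname{Cov}(S_0,S_j).\tag{5}$$
By (2) and (3), with kernel $U_0$ and bandwidth $b$,
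$$H_j(s,t)\le Cb^2+b^{-2}\operatorname{Cov}(S_0,S_j).\tag{6}$$
Taking the infimum over $b$ proves (ii). Under (A1) alone, the bounded density makes $H_j$ Lipschitz uniformly in $j$. Then (6) holds with $Cb$ in place of $Cb^2$, and (i) follows. ∎

Part (i) is the classical bound, and smoothing the indicators is a standard route to such bounds; for inequalities of this kind see [Bagai and Prakasa Rao, 1991] and [Demichev, 2014]. The MSE expansion uses the upper bound (ii). Part (i) recovers the consistency theorem of [AO], which is not needed later.

**Theorem 2.3** If (A1) holds and $\sum_j r_j^{1/3}<\infty$, then $\hat F_{n,p}(x)\to F_p(x)$ almost surely, for every $x$.

**Proof:** Let $\phi_N$ be the empirical d.f. of $\mathbf X_1,\dots,\mathbf X_N$. Lemma 2.2(i) and (4) give $\operatorname{Var}\phi_N(y)=O(1/N)$. By Chebyshev's inequality and the Borel–Cantelli lemma, $\phi_N(y)\to F_p(y)$ almost surely along the squares. The summands are bounded, so this extends to all $N$.

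Now $\hat F_{n,p}(x)=\int\phi_N(x-ha)\,dU(a)$ lies between $\phi_N(x-\varepsilon\mathbf 1)-\delta_n$ and $\phi_N(x+\varepsilon\mathbf 1)+\delta_n$, where $\mathbf 1=(1,\dots,1)$ and $\delta_n=P(h|A|>\varepsilon)\to0$. Let $n\to\infty$, then let $\varepsilon\to0$ along a sequence and use the continuity of $F_p$. ∎

## 3 The mean square error

**Definition 3.1** Let
$$\sigma^2(x)=H_0(x,x)+2\sum_{j\ge1}H_j(x,x),\qquad c_n(x)=2\sum_{j\ge1}\min(j/N,1)\,H_j(x,x).$$

These are the quantities of [AO], with the sums indexed by the lag. By Lemma 2.2 and (4), the series converge under each of our covariance assumptions.

**Theorem 3.2** Assume (A1), (A3), (A4), (A5) and $\sum_j r_j^{1/4}<\infty$. Then, for every regular $x$ and every bandwidth sequence $h\to0$,
$$N\operatorname{MSE}\big(\hat F_{n,p}(x)\big)=\sigma^2(x)-c_n(x)-hV_2(x)+\tfrac14Nh^4V_1^2(x)+o(h+Nh^4).\tag{7}$$

**Proof:** Put $\Delta_j=EH_j(x-hA,x-hB)-H_j(x,x)$. By stationarity and (2),
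$$N\operatorname{Var}\hat F_{n,p}(x)=\sigma^2(x)-c_n(x)+\Delta_0+2\sum_{j=1}^{N-1}\Big(1-\frac jN\Big)\Delta_j.\tag{8}$$
Since $H_0(s,t)=F_p(s\wedge t)-F_p(s)F_p(t)$, Taylor's formula gives
$$\Delta_0=EF_p\big(x-h(A\vee B)\big)-F_p(x)+O(h^2)=-hV_2(x)+O(h^2).\tag{9}$$
By (3), $\Delta_j/h\to0$ for each $j\ge1$. For $j\ge p$, (3) and Lemma 2.2 give
$$|\Delta_j|\le C\min\big(h^2,\rho_j^{1/2}\big)\le Ch\,\rho_j^{1/4}.$$
Hence $\sum_{j\ge1}|\Delta_j|=o(h)$, by (4) and dominated convergence. Adding $N$ times the squared bias from Theorem 2.1 gives (7). ∎

The covariance condition of Theorem 3.2 follows from (A7\*) when $\tau\ge1/4$. It also follows from (A7), because $r^{1/4}\le jr^{1/3}+j^{-3}$, as one sees by comparing $r$ with $j^{-12}$. Since (7) implies both (1) and its version with $nh^2$, this proves Theorem 34 of [AO], and their Theorem 35 for $\tau\ge1/4$. For the remaining values of $\tau$ we localize (6).

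**Theorem 3.3** Assume (A1), (A3), (A4), (A5) and (A7\*) with $0<\tau<1/4$. Then, for Lebesgue almost every $x$, (7) holds for every bandwidth sequence $h\to0$.

**Proof:** Put $\theta=(1-\tau)/3$ and $\alpha=4-1/\theta\in(0,1)$. For $j\ge p$ define
$$m_{jk}(v)=\operatorname{Cov}(1_{\{X_k>v\}},S_j)\ge0,\qquad e_j(x)=\sum_{k=1}^p\int_{\mathbb R}|v-x_k|^{-\alpha}m_{jk}(v)\,dv.$$
Fubini's theorem gives $\sum_k\int m_{jk}=\rho_j$. As $\alpha<1$, on any cube $Q$ we have $\int_Qe_j\le C_Q\rho_j$, and so $\int_Qe_j^\theta\le C_Q\rho_j^\theta$ by Jensen's inequality. By (4) and Remark 1.3, almost every $x$ is regular and satisfies $\sum_je_j(x)^\theta<\infty$. Fix such an $x$.

The only properties of $S_0$ used in (5) and (6) are that $S_0$ and $Y+S_0/b$ are nondecreasing. The variable $T=\sum_k\int_{s_k-b}^{s_k+b}1_{\{X_k>v\}}\,dv$ has them too, because $Y$ varies with $X_k$ only on $[s_k-b,s_k+b]$. Also $\operatorname{Cov}(T,S_j)\le(b+|s-x|)^\alpha e_j(x)$. For any $b>e_j(x)^\theta$ we have $e_j(x)<b^{4-\alpha}$, so (6) with $T$ in place of $S_0$ gives
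$$0\le H_j(s,t)\le Cb^2+b^2\big(1+|s-x|/b\big)^\alpha\le C\big(b^2+b|s-x|\big).$$
Together with (3), this yields $|\Delta_j|\le C\min(h^2,b^2+bh)\le2Cbh$. Letting $b\downarrow e_j(x)^\theta$ gives a summable bound for $|\Delta_j|/h$, and the proof of Theorem 3.2 applies. ∎

**Corollary 3.4** Let $x$ be a point covered by Theorem 3.2 or 3.3, with $V_1(x)\ne0$ and $V_2(x)>0$. Then
$$h_n^*=\Big(\frac{V_2(x)}{N\,V_1^2(x)}\Big)^{1/3}$$
is asymptotically optimal in the following sense. For every $h_n\to0$, the lower limit of $\big(N\operatorname{MSE}-\sigma^2(x)+c_n(x)\big)/h_n^*$ is at least $-\frac34V_2(x)$. The ratio converges to this value if and only if $h_n/h_n^*\to1$.

**Proof:** With $t=h_n/h_n^*$, (7) shows that the ratio equals $V_2(x)(t^4/4-t)+o(t+t^4)$. The function $t^4/4-t$ has its only minimum, $-3/4$, at $t=1$. ∎

The conditions on $V_1$ and $V_2$, implicit in Corollary 36 of [AO], say that both competing terms are present. At such points the optimal order is $n^{-1/3}$ under (A7) as well. The order $n^{-1}$ obtained in [AO] for that case comes from optimizing the error bound $O(nh^2)$, which (7) shows is not sharp.

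## 4 The limits of the expansion

Regularity of $x$ cannot be omitted. For independent standard normal variables, a normal kernel, $p=2$ and $x=(y,y)$, Remark 1.3 gives $\Delta_1=-h\,\Phi(y)^2\Phi'(y)E(A_2\vee B_1)+O(h^2)$, where $\Phi$ is the standard normal d.f. This changes the coefficient of $h$. The other two restrictions are needed even in dimension one.

**Proposition 4.1** Let $p=1$, $x=0$ and $U=\Phi$. There are stationary associated sequences with a normal marginal, $V_1(0)\neq0$ and $V_2(0)>0$, of each of the following kinds.

(a) (A4) holds, $r_j$ is decreasing, and (A7\*) holds for every $\tau<1/4$. Yet (1) fails for some bandwidths with $nh^4\to0$, and no bandwidth sequence of order $O(n^{-1/3})$ is optimal.

(b) (A7) holds, and each $F_{1,j}$, $j\geq1$, has bounded continuous derivatives of first and second order. Yet for $h=1/N$ both (1) and its version with $nh^2$ fail.

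**Proof:** *Construction.* Let $F$ be the normal d.f. with mean and variance $1$, and let $f=F'$. Then $V_1(0)=f'(0)\ne0$ and $V_2(0)>0$. Fix a smooth even function $\psi$ that is nonincreasing on $[0,\infty)$, equals a positive constant near $0$, vanishes outside $(-1,1)$, and satisfies $|\psi'|<f(-1)$. For $k\ge1$ let $w_k=2^{-k^2}$, and take
$$(\ell_k,d_k)=(w_k,1)\ \text{ in case (a)},\qquad(\ell_k,d_k)=(1,k)\ \text{ in case (b)}.$$
Put $q_k=w_k/\ell_k$ and $L_k=8^k/\ell_k$. Define $g_k(s)=\ell_k\psi(s/\ell_k)$ for $s\le0$ and $g_k(s)=\ell_k\psi(s/w_k)$ for $s\ge0$. Both $F-g_k$ and $F+q_kg_k$ are smooth, strictly increasing d.f.'s.

Let $(\eta_{k,i})_{i\ge1}$ be stationary and centered, with values in $\{-q_k,1\}$, so that its variance is $q_k$. With probability $1-1/L_k$ the variable $\eta_{k,i+d_k}$ copies $\eta_{k,i}$, and otherwise it is drawn afresh. The Markov chains belonging to different $k$, or to different residues of $i$ modulo $d_k$, are independent. The correlation at lag $j$ is $a_{kj}=(1-1/L_k)^{j/d_k}$ if $d_k$ divides $j$, and $a_{kj}=0$ otherwise. Given all the $\eta$'s, let the $X_i$ be independent with d.f.'s
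$$\sum_{k\ge1}2^{-k}(F-\eta_{k,i}g_k)=F-\sum_{k\ge1}2^{-k}\eta_{k,i}g_k.$$

This sequence is stationary with marginal $F$. The chains are stochastically monotone and $g_k\ge0$, so quantile transforms represent the $X_i$ as nondecreasing functions of independent uniform variables. Nondecreasing functions of finitely many independent variables are associated, and association is preserved under limits in distribution [Esary et al., 1967]. Truncating the last series therefore shows that $\{X_i\}$ is associated.

*Assumptions.* Conditioning on the $\eta$'s gives, for $j\ge1$,
$$H_j(s,t)=\sum_k4^{-k}q_ka_{kj}\,g_k(s)g_k(t),\qquad r_j=\sum_k4^{-k}q_ka_{kj}\Big(\int g_k\Big)^2\le C\sum_kw_k\ell_k^3a_{kj}.$$
In case (a), the functions $g_k(s)g_k(t)$ have uniformly bounded derivatives up to order two, so (A4) holds. The $r_j$ decrease, and for $1/4<\theta\le1$,
$$\sum_jr_j^\theta\le C\sum_kw_k^{4\theta}L_k=C\sum_k8^kw_k^{4\theta-1}<\infty.$$
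In case (b), each $H_j$ is a finite sum of smooth compactly supported functions, and $\sum_jjr_j^{1/3}\le C\sum_kw_k^{1/3}kL_k^2<\infty$.

*Failure of the expansion.* Formulas (8) and (9) and Theorem 2.1 apply in both cases. They give
$$N\operatorname{MSE}-\sigma^2(0)+c_n(0)=-D+O(h+Nh^4),$$
where
$$D=2\sum_{m\ge1}4^{-m}q_m\Big\{g_m(0)^2-\big(Eg_m(-hA)\big)^2\Big\}\sum_{j=1}^{N-1}\Big(1-\frac jN\Big)a_{mj}.$$
All terms are nonnegative, since $0\le g_m\le g_m(0)$. Take $h=w_k$ and $N\ge2d_kL_k$. Then $Eg_k(-hA)\le\Phi(1)g_k(0)$, and $(1-j/N)a_{kj}\ge1/8$ for $j=d_k,2d_k,\dots,L_kd_k$. The term $m=k$ alone gives, for a constant $c>0$,
$$D\ge c\,4^{-k}q_k\ell_k^2L_k=c\,2^kw_k.\tag{10}$$

In case (b), take $N=1/w_k$ with $k$ large. Either claimed expansion would give $D=O(w_k)$, contradicting (10).

In case (a), take $h=w_k$ when $N=k/w_k^3$, and $h=1/N$ for all other $N$. Then $Nh^4\to0$. Along $N=k/w_k^3$, (1) would give $D=O(kw_k)$, again contradicting (10).

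Finally, in case (a) the expression in braces is at most $C\min(h^2,w_m^2)$, by Taylor's formula, and $\sum_ja_{mj}\le L_m$. Along $N=k/w_k^3$, any bandwidth $h=O(N^{-1/3})=O(k^{-1/3}w_k)$ therefore has
$$D\le C\Big(2^k\frac{h^2}{w_k}+\sum_{m>k}2^mw_m\Big)=o(2^kw_k).$$
By (10), its reduction of the MSE is negligible compared with that achieved by $h=w_k$. ∎
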